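\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{{\bf x}}
\newcommand{\br}{{\bf r}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cG}{{\cal G}}
\newcommand{\E}{{\rm E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Reliable Selection of Bayesian Networks from Sparse Data\\ by Localized Risk Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To choose a Bayesian network on $n$ variables whose risk is within $\epsilon$ of the best network of bounded in-degree requires about $n^2/\epsilon^2$ samples in the worst case.

We show that far fewer samples suffice whenever some simple network fits approximately. For every true distribution, structural risk minimization returns a single network whose Kullback-Leibler divergence exceeds the least divergence $K_G$ attainable on a graph $G$ by at most $\sqrt{n\tau K_G/l}+(N_G+n\tau)/l$, up to logarithmic factors. Here $l$ is the sample size, $N_G$ is the total size of the tables of $G$, and $\tau$ is the smaller of $\sqrt n$ and one plus the treewidth of $G$. The competing graphs may have any treewidth and any order of the nodes. The corresponding term of Janzing and Herrmann for in-degree $\Delta$ has order $n^{(\Delta+3)/2}/\sqrt l$.

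For bounded treewidth we prove that the dependence on $n$, $l$ and $K_G$ is optimal up to logarithmic factors. The same optimal rate holds for arbitrary treewidth if the hypothetical networks have bounded degree and transition probabilities bounded away from zero.
\end{abstract}

\section{Bayesian networks and approximate Markov conditions}
\label{Intro}

A Bayesian network summarizes the dependencies among random variables $X_1,\dots,X_n$ by a directed acyclic graph $G$. Let $X_j$ take $m_j\geq 2$ values, and let $\br_j$ be the set of its parents. We call $\br_j\cup\{j\}$ the {\it family} of $j$. A distribution $Q$ satisfies the Markov condition relative to $G$ if it is a product of transition probabilities,
\begin{equation}\label{Factor}
Q(\bx)=\prod_{j\leq n}Q_j(x_j|\bx_{\br_j})\,.
\end{equation}

\begin{definition}
$\cP_G$ is the set of distributions of the form (\ref{Factor}), and $\cP_G^\alpha$ is the subset in which all transition probabilities are at least $\alpha$. The union of the $\cP_G$ over all graphs of in-degree at most $\Delta$ is $\cP_\Delta$. The table sizes of $G$ are
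\[
M_j:=\prod_{i\in\br_j\cup\{j\}}m_i\,,\qquad N_G:=\sum_{j\leq n}M_j\,.
\]
\end{definition}

The true distribution $P$ will rarely satisfy the Markov condition for a simple graph exactly. We measure the violation by the {\it misfit} $K_G$, the least Kullback-Leibler divergence from $P$ to a member of $\cP_G$. The task is to select from $l$ observations one network whose divergence is not much larger than the least misfit $K^*$ of the graphs under consideration. In the following comparison all $m_j$ are at most $m$, and logarithmic factors are omitted.

Janzing and Herrmann (2003) treated this task without assumptions on $P$. They bounded the VC dimension of $\cP_\Delta$ by $h=\binom{n}{\Delta+1}m^{\Delta+1}$ and obtained the confidence term $\ln(1/\lambda)\sqrt{h/l}$ for hypotheses with $Q(\bx)\geq\lambda$. Since necessarily $\lambda\leq2^{-n}$, this is at best of order $n^{(\Delta+3)/2}/\sqrt l$ for fixed $\Delta$ and $m$. Estimating each conditional entropy separately gives the better order $n/\sqrt l$ (H\"offgen, 1993). Bhattacharyya et al.\ (2021) showed that this cannot be improved in the worst case, even for trees.

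Faster rates are known in other settings. If $P$ is exactly a tree, the method of Chow and Liu (1968) attains $nm^3/l$ (Bhattacharyya et al., 2021). Choo et al.\ (2024) obtained the order $n/l$ when $P$ is exactly a polytree of bounded in-degree with known skeleton. The rate $nm^{\Delta+1}/l$ is attainable for every $P$ if the output may be a mixture of exponentially many networks (Bhattacharyya et al., 2024), but then no graph is selected. There are also good bounds for total variation (Brustle et al., 2020) and for losses of Hellinger type (Barron and Cover, 1991; Zhang, 2006). The usual passage from these losses to relative entropy costs the logarithm of a density ratio, which is of order $n$ here.

We prove for every $P$ that the selected network has divergence at most
\[
K_G+\sqrt{\frac{n\tau K_G}{l}}+\frac{N_G+n\tau}{l}\,,\qquad
\tau=\min\{1+\mbox{treewidth of }G,\ \sqrt n\}\,,
\]
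simultaneously for all candidate graphs $G$. The leading term $K_G$ has coefficient exactly one. Thus the order $n/\sqrt l$ occurs only when every candidate fits badly. Bounds of this shape are familiar from classification (Vapnik, 1998). The difficulty here is that the loss has a range of order $n$, and that networks with different orders of the nodes cannot be compared node by node. Daskalakis and Pan (2017) overcame the second obstacle for two trees by finding a common factorization. Our argument needs a condition on only one of the two graphs.

Section \ref{Crit} fixes the risk functional, and Section \ref{Risk} explains why we estimate differences of risks. Section \ref{Conf} contains the reliability bounds, of which Theorem \ref{Pair} is the main one. Section \ref{SRM} derives the above guarantee for structural risk minimization, and Section \ref{Lower} gives the matching lower bound.

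\section{Selection criterion and misfit of a graph}
\label{Crit}

Let $\bx^1,\dots,\bx^l$ be drawn independently from $P$, and let $\E$ denote expectation under $P$. The risk and the empirical risk of a hypothetical measure $Q$ are
\[
R(Q):=-\E\ln Q\,,\qquad R_{emp}(Q):=-\frac1l\sum_{i\leq l}\ln Q(\bx^i)\,.
\]
The Kullback-Leibler divergence is $K(Q):=R(Q)-R(P)$. On $\cP_G$ it is minimized by the transition probabilities $P(x_j|\bx_{\br_j})$, which we take to be uniform if the parent values have probability zero. The minimum is the misfit $K_G$, and for $Q\in\cP_G$ we have
\begin{equation}\label{Chain}
K(Q)-K_G=\sum_ja_j(Q)\,,\qquad
a_j(Q):=\E\ln\frac{P(x_j|\bx_{\br_j})}{Q_j(x_j|\bx_{\br_j})}\geq0\,.
\end{equation}

Throughout, $n,l\geq2$. We call a graph {\it admissible} if $M_j\leq l$ for all $j$, that is, if no table is larger than the sample. We fix an error probability $0<\eta\leq1/2$ and a cut-off $0<\alpha\leq l^{-2}$, and put
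\[
L:=\ln\frac{n}{\alpha\eta}\,.
\]
We shall use that $L\geq\ln(2nl^2)>2.7$ and $e^{-L}\leq\eta/8$. The letter $c$ denotes absolute constants, whose values may change from line to line.

For the analysis we attach to each admissible $G$ a {\it reference measure} $\bar P_G$, with transition probabilities
\[
\bar P_j(x_j|\bx_{\br_j}):=\Bigl(1-\frac1l\Bigr)P(x_j|\bx_{\br_j})+\frac1{lm_j}\,.
\]
This table is determined by $P$, $j$ and $\br_j$. It depends neither on the data nor on the rest of the graph. Since $m_j\leq l$ and $-\ln(1-1/l)\leq2/l$, we have
\begin{equation}\label{Ref}
\bar P_G\in\cP_G^\alpha\,,\qquad a_j(\bar P_G)\leq\frac2l\,,\qquad K(\bar P_G)\leq K_G+\frac{2n}l\,.
\end{equation}

\section{Risk estimation by comparing two networks}
\label{Risk}

For a function $f$ put $D(f):=\E f-\frac1l\sum_if(\bx^i)$. For a measure $Q$ we abbreviate
\[
D(Q):=D(-\ln Q)=R(Q)-R_{emp}(Q)\,.
\]
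This deviation can be of order $n/\sqrt l$ even for $Q=P\in\cP_1$. For example, let a fair coin $X_1$ decide whether the other variables are all zero or are independent fair coins. Then $R_{emp}(P)$ has standard deviation $(n-1)\ln2/(2\sqrt l)$. However, an error that is common to all good networks does not affect the choice among them. We therefore estimate $D(Q)-D(Q')$.

The following lemma is the only way in which a good fit enters. Its first part is the Gibbs variational inequality.

\begin{lemma}\label{Gibbs}
Let $Q,Q'$ be strictly positive distributions, $Z:=\ln(Q/Q')$ and $\kappa:=K(Q)+K(Q')$. Then every function $f$ satisfies
\begin{equation}\label{Var}
\E f\leq\frac\kappa2+\ln\sum_\bx\sqrt{Q(\bx)Q'(\bx)}\,e^{f(\bx)}\,.
\end{equation}
Moreover,
\begin{equation}\label{Second}
\E\min\{Z^2,|Z|\}\leq5\kappa\,.
\end{equation}
\end{lemma}

\begin{proof}
We have $\E f-\kappa/2=\E\ln(\sqrt{QQ'}e^f/P)$, so (\ref{Var}) follows from Jensen's inequality. For $f=\ln\cosh(Z/2)$ the summand in (\ref{Var}) equals $(Q+Q')/2$, and hence $\E f\leq\kappa/2$. For $|z|\leq1$ we have $\ln\cosh(z/2)\geq z^2/8-z^4/192\geq z^2/10$. By convexity, $\ln\cosh(z/2)\geq|z|/10$ for $|z|\geq1$. This gives (\ref{Second}).
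\end{proof}

We also use three standard tail bounds. The first is in Cover and Thomas (1991, Chapter 12), and the others are in Boucheron et al.\ (2013, Chapter 2).

\begin{itemize}
\item {\it Method of types.} If $\hat p$ is the empirical distribution of $l$ samples from a distribution $p$ on $M$ points, then $\sum\hat p\ln(\hat p/p)>\epsilon$ has probability at most $(l+1)^Me^{-l\epsilon}$.
\item {\it Hoeffding's inequality.} A sum of $n$ independent terms, each confined to an interval of length $b$, deviates from its mean by more than $u$ with probability at most $2\exp(-2u^2/(nb^2))$.
\item {\it Bernstein's inequality.} If $|g|\leq b$, then $|D(g)|\leq\sqrt{2u\,\E g^2/l}+bu/l$ with probability at least $1-2e^{-u}$.
\end{itemize}

\section{The confidence term associated with a graph or a pair of graphs}
\label{Conf}

We begin with measures on the same graph, which can be compared node by node. This step is close to known results on parameter learning (Bhattacharyya et al., 2021, Theorem 1.4).

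\begin{theorem}\label{Given}
Put $\phi_G:=40L^2N_G/l$. With probability at least $1-\eta/2$, every admissible $G$ and every $Q\in\cP_G^\alpha$ satisfy
\[
|D(Q)-D(\bar P_G)|\leq\sqrt{\phi_G\,(K(Q)-K_G)}+\phi_G\,.
\]
\end{theorem}

\begin{proof}
Consider a set of $s\geq1$ variables with $M\geq2s$ joint values. Let $p$ and $\hat p$ be its true and empirical marginals, and put $v:=\sqrt p-\sqrt{\hat p}$. The squared Hellinger distance $\sum v^2$ is at most $\sum\hat p\ln(\hat p/p)$. Hence
\begin{equation}\label{Hell}
\sum v^2\leq2ML/l
\end{equation}
fails with probability at most $(l+1)^Me^{-2ML}\leq e^{-2sL}$. The sum over all sets is at most $\sum_{s\geq1}(ne^{-2L})^s\leq\eta/2$. Assume that (\ref{Hell}) holds for all sets.

Put $g_j:=\ln(\bar P_j/Q_j)$, so that $|g_j|\leq L$. Apply (\ref{Second}) to the conditional distribution of $X_j$ for each value of its parents, and average. With (\ref{Ref}) this gives
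\[
\E g_j^2\leq L\,\E\min\{g_j^2,|g_j|\}\leq5L\,(a_j(Q)+2/l)\,.
\]
On the family of $j$ we have $p-\hat p=2v\sqrt p-v^2$. The Cauchy-Schwarz inequality and (\ref{Hell}) yield
\[
|D(g_j)|\leq2\sqrt{2M_jL/l}\,\sqrt{\E g_j^2}+2M_jL^2/l\,.
\]
We sum over $j$, use Cauchy-Schwarz again, and insert (\ref{Chain}):
\[
|D(Q)-D(\bar P_G)|\leq\sqrt{\phi_G\,(K(Q)-K_G+2n/l)}+\phi_G/20\,.
\]
The claim follows because $2n/l\leq N_G/l\leq\phi_G/40$.
\end{proof}

We now turn to different graphs. The treewidth of a directed graph will always mean that of its undirected skeleton. We need only the following property (Robertson and Seymour, 1986): if a graph has treewidth $t$, then from the subgraph induced on any set $C$ one can delete at most $t+1$ nodes so that every remaining component has at most $|C|/2$ nodes.

\begin{definition}
An arrow of $G$ is {\rm in conflict} with $G'$ if it lies on a directed cycle of $G\cup G'$, cycles of length two included. Let $t$ be the treewidth of the graph on all $n$ nodes formed by these arrows. We put
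\[
\tau(G,G'):=\min\{t+1,\lceil\sqrt n\,\rceil\}\,.
\]
\end{definition}

If the two graphs respect a common order, then $\tau=1$. Whatever $G'$ is, $t$ is at most the treewidth of $G$.

Let $k:=\lceil3\ln n\rceil$, so that $k+1\leq3L$, $(3/2)^k\geq n$ and $n^2\leq2^k\leq2n^3$. A {\it hierarchy} assigns distinct binary words of length $k$ to the nodes. Its {\it blocks} on level $i$ are the classes of nodes whose words agree in the first $i$ letters. Level $0$ has one block, and the blocks on level $k$ are single nodes. For $Q\in\cP_G^\alpha$, $Q'\in\cP_{G'}^\alpha$ and a set $C$ of nodes, put
\[
Z_j:=\ln\frac{Q_j}{Q'_j}\,,\qquad Z_C:=\sum_{j\in C}Z_j\,,\qquad Z:=\sum_{j\leq n}Z_j=\ln\frac Q{Q'}\,.
\]
We have $|Z_j|\leq L$, so $Z_C$ could be as large as $|C|L$. The next lemma shows that, for two networks that fit well, these terms nearly cancel in most blocks of a suitable hierarchy.

\begin{lemma}\label{Hier}
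Let $G,G'$ be admissible, $Q\in\cP_G^\alpha$ and $Q'\in\cP_{G'}^\alpha$. Put $\kappa:=K(Q)+K(Q')$, $\tau:=\tau(G,G')$ and $T:=10\tau L^2$. There is a hierarchy such that the numbers $\nu_i(\bx)$ of blocks $C$ on level $i$ with $|Z_C(\bx)|>T$ satisfy
\[
\sum_{i=0}^k\E\,\nu_i\leq60L\Bigl(\frac\kappa T+\frac1l\Bigr)\,.
\]
\end{lemma}

\begin{proof}
{\it First case: $\tau=t+1$.} We split the blocks recursively. Given a block $C$ with $|C|\geq2$, delete at most $t+1$ of its nodes so that the arrows in conflict leave components of size at most $|C|/2$. Regard these components and the single deleted nodes as pieces. They can be grouped into two parts of size at most $2|C|/3$. Indeed, either one piece has size at least $|C|/3$ and forms a part by itself, or we collect pieces until this size is first reached. Blocks of size one are passed on unchanged. After $k$ rounds all blocks are single nodes.

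An arrow in conflict that joins a block $C$ to its complement was cut in one of the at most $k$ splittings that led to $C$. One of its ends was deleted in that splitting. Thus a set $F_C$ of at most $\tau k$ nodes meets all these arrows. The variables in $F_C$ have at most $l^{\tau k}\leq e^{3\tau L^2/2}\leq e^{T/5}$ joint values.

Let $J$ be a union of $s$ blocks on one level. We claim that
\begin{equation}\label{Hybrid}
\sum_\bx Q\,e^{-Z_J}\leq e^{sT/5}\,,\qquad\sum_\bx Q'\,e^{Z_J}\leq e^{sT/5}\,.
\end{equation}
Both summands have the form $\prod_{j\in A}Q_j\prod_{j\notin A}Q'_j$, where $A$ is the complement of $J$ or $J$ itself. Consider the directed graph in which the nodes of $A$ have their parents from $G$ and the other nodes have their parents from $G'$. Since $G$ and $G'$ are acyclic, each of its directed cycles visits both $A$ and the complement of $A$. The arrow by which the cycle enters $A$ belongs to $G$, is in conflict with $G'$, and joins $J$ to its complement. So every cycle meets the union $F$ of the $s$ sets $F_C$.

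Now fix the values of the variables in $F$ and bound the factors with $j\in F$ by one. The graph on the remaining nodes is acyclic, so the product of their factors sums to one. There are at most $e^{sT/5}$ values of $\bx_F$, which proves (\ref{Hybrid}).

Fix a level $i$. A {\it pattern} marks some of its blocks with $+$ and some others with $-$. Let $J_+$ and $J_-$ be the two unions, and let $s$ be the number of marked blocks. For a given $\bx$, the pattern that marks the blocks with $\pm Z_C(\bx)>T$ has $s=\nu_i(\bx)$ and $Z_{J_+}-Z_{J_-}\geq sT$. Therefore, pointwise,
\[
e^{T\nu_i/4}\leq\sum_{\rm patterns}e^{-sT/4}\,e^{(Z_{J_+}-Z_{J_-})/2}\,.
\]
For each fixed pattern, Cauchy-Schwarz and (\ref{Hybrid}) give
\[
\sum_\bx\sqrt{QQ'}\,e^{(Z_{J_+}-Z_{J_-})/2}
=\sum_\bx\sqrt{Qe^{-Z_{J_-}}}\sqrt{Q'e^{Z_{J_+}}}\leq e^{sT/10}\,.
\]
A level has at most $n$ blocks, and $3T/20\geq4L$. Hence
\[
\ln\sum_\bx\sqrt{QQ'}\,e^{T\nu_i/4}\leq n\ln\bigl(1+2e^{-3T/20}\bigr)\leq\frac1l\,.
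\]
By (\ref{Var}) we get $\E\nu_i\leq2\kappa/T+1/l$. Summing over the $k+1\leq3L$ levels settles this case.

{\it Second case: $\tau=\lceil\sqrt n\,\rceil$.} Assign independent uniform words to the nodes, for the moment without requiring them to be distinct. Fix $\bx$ and $i$. For the set $C$ of nodes with a given prefix of length $i$, the sum $Z_C$ has mean $2^{-i}Z$. By Hoeffding's inequality it deviates from this mean by more than $T/2$ with probability at most
\[
2\exp\bigl(-T^2/(2nL^2)\bigr)\leq2e^{-50L^2}\,.
\]
The probability that this happens for any of the $2^i\leq2n^3$ prefixes is at most $1/(nl)$. In that event we use $\nu_i\leq n$. Otherwise $\nu_i>0$ implies $|Z|>2^iT/2\geq1$, and since $\nu_i\leq2^i$ we have
\[
T\nu_i\leq2\min\{Z^2,|Z|\}\,.
\]
By (\ref{Second}), the average of $\E\nu_i$ over the random words is at most $10\kappa/T+1/l$. The words are distinct with probability at least $1-\binom n22^{-k}\geq1/2$. So some assignment of distinct words has $\sum_i\E\nu_i\leq2(k+1)(10\kappa/T+1/l)$, as required.
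\end{proof}

Inequality (\ref{Hybrid}) is a stochastic form of the known fact that the fixed points of a discrete network are determined by their values on a feedback vertex set (Riis, 2007; Aracena, 2008). The second case is in the spirit of Maurey's sampling argument.

We can now compare any two graphs. Define
\[
\psi(\tau,K):=L^3\sqrt{\frac{n\min\{\tau K,\,n\}}l}+L^6\,\frac{n\tau}l\,.
\]

\begin{theorem}\label{Pair}
For every $P$, with probability at least $1-\eta/2$, all admissible graphs $G,G'$ satisfy
\[
|D(\bar P_G)-D(\bar P_{G'})|\leq c\,\psi\bigl(\tau(G,G'),\,K_G+K_{G'}\bigr)\,.
\]
\end{theorem}

\begin{proof}
We write $\ln(\bar P_G/\bar P_{G'})$ as a sum of functions of small range, each involving only the tables of one block. This resembles chaining with adaptive truncation (Ossiander, 1987).

First we list all functions that can occur. Choose an integer $1\leq\tau\leq n$, put $T:=10\tau L^2$, and let $[z]:=\max\{-T,\min\{z,T\}\}$. Choose a set $C$ of $s\geq1$ nodes and a splitting of $C$ into two possibly empty parts $C_0,C_1$. For each $j\in C$ choose two parent sets with table size at most $l$, and let $Z_j$ be the logarithm of the ratio of the two reference tables. We call
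\[
[Z_C]\qquad\mbox{and}\qquad g_C:=[Z_{C_0}]+[Z_{C_1}]-[Z_C]
\]
{\it test functions of size $s$}. They do not depend on the data and are bounded by $3T$.

A family with table size at most $l$ has at most $\log_2l$ members. So there are at most $n^{\log_2l}\leq e^{L^2/5}$ choices of a node together with a parent set; here we used $L^2\geq8\ln n\ln l$. The number of test functions of size $s$ is thus at most $2n(2e^{2L^2/5})^s\leq e^{sL^2}$. We apply Bernstein's inequality with $u=2sL^2$. Except with probability $\sum_{s\geq1}2e^{-sL^2}\leq\eta/2$, every test function $g$ of every size $s$ satisfies
\begin{equation}\label{Bern}
|D(g)|\leq2L\sqrt{\frac{s\,\E g^2}l}+\frac{6TL^2s}l\,.
\end{equation}

Assume (\ref{Bern}), and let $G,G'$ be given. Take $\tau$, $T$, $\kappa$ and the hierarchy from Lemma \ref{Hier} for $Q=\bar P_G$ and $Q'=\bar P_{G'}$. Each block on a level $i<k$ is split according to the next letter of the words. Since $[Z_j]=Z_j$, telescoping over the levels gives the identity
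\begin{equation}\label{Tele}
Z=[Z]+\sum_{i<k}\ \sum_{C\ {\rm on\ level}\ i}g_C\,.
\end{equation}
The sizes of the test functions in (\ref{Tele}) add up to $(k+1)n\leq3Ln$.

By (\ref{Second}) we have $\E[Z]^2\leq T\,\E\min\{Z^2,|Z|\}\leq5T\kappa$. The function $g_C$ vanishes unless one of $|Z_C|$, $|Z_{C_0}|$, $|Z_{C_1}|$ exceeds $T$. Hence the second moments of the functions in (\ref{Tele}) add up to at most
\[
5T\kappa+9T^2\sum_{i<k}\E(\nu_i+\nu_{i+1})\leq cL\Bigl(T\kappa+\frac{T^2}l\Bigr)\,.
\]
We sum (\ref{Bern}) over these functions and use Cauchy-Schwarz:
\[
|D(Z)|\leq cL^2\sqrt{\frac{nT\kappa}l}+\frac{cL^3nT}l\,.
\]
Inserting $T=10\tau L^2$ and $\kappa\leq K_G+K_{G'}+4n/l$ gives the claim with the first entry of the minimum in $\psi$.

For the second entry, note that each $Z_j=[Z_j]$ is a test function of size one with $\E Z_j^2\leq L^2$. Summing (\ref{Bern}) over $j$ gives $|D(Z)|\leq2nL^2/\sqrt l+6nTL^2/l$.
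\end{proof}

Theorems \ref{Given} and \ref{Pair} and the triangle inequality give a bound that is uniform over graphs and tables.

\begin{corollary}\label{Cor}
For every $P$, with probability at least $1-\eta$, the following holds for all admissible $G,G'$, all $Q\in\cP_G^\alpha$ and all $Q'\in\cP_{G'}^\alpha$:
\[
\bigl|R(Q')-R(Q)-\bigl(R_{emp}(Q')-R_{emp}(Q)\bigr)\bigr|\leq\sqrt{\Phi\,(K(Q)+K(Q'))}+\Phi\,,
\]
where
\[
\Phi:=\frac cl\Bigl(L^2(N_G+N_{G'})+L^6n\,\tau(G,G')\Bigr)\,.
\]
\end{corollary}

For in-degree at most $\Delta$ and $m_j\leq m$, the quantity $l\Phi$ takes over the role of the dimension. Up to powers of $L$ it is bounded as follows.

\begin{itemize}
\item If $G$ and $G'$ respect a common order, by $nm^{\Delta+1}$.
\item If $G$ has treewidth $t$ and $G'$ is arbitrary, by $n(m^{\Delta+1}+t)$.
\item If both graphs are arbitrary, by $n(m^{\Delta+1}+\sqrt n)$.
\end{itemize}

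Large treewidth causes no loss if the hypothetical networks have bounded degree and a constant cut-off. The true distribution is still arbitrary.

\begin{theorem}\label{Degree}
Fix $d\geq1$ and $\beta>0$. Let $\cP$ be the union of the $\cP_G^\beta$ over all graphs in which each node has at most $d$ parents and children in total. There is a constant $c_{d,\beta}$ such that for every $P$, with probability at least $1-\eta$, all $Q,Q'\in\cP$ satisfy
\[
|D(Q)-D(Q')|\leq c_{d,\beta}\sqrt{\frac{n\,(K(Q)+K(Q'))\ln(n/\eta)}l}\,.
\]
\end{theorem}

\begin{proof}
We may assume $m_j\leq1/\beta$, since otherwise $\cP$ is empty. Put $b:=2d(d+1)+1$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ all empirical marginals on at most $b$ variables are within $\delta:=c'_{d,\beta}\sqrt{\ln(n/\eta)/l}$ of the true ones in $\ell_1$-norm.

Given $Q$ and $Q'$, call two nodes adjacent if they lie in a common family of one of the two graphs. The set $B_j$, consisting of $j$ and the nodes adjacent to it, has at most $b$ elements. The effect on $Z=\ln(Q/Q')$ of changing $x_j$ depends only on the variables in $B_j$. Let $\omega_j$ be the largest modulus of this effect. Passing from a fixed tuple to $\bx$ one coordinate at a time, we write $Z$ as a constant plus $\sum_jg_j$, where $g_j$ depends only on $\bx_{B_j}$ and $|g_j|\leq\omega_j$. Hence
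\begin{equation}\label{Osc}
|D(Z)|\leq\delta\sum_j\omega_j\leq\delta\Bigl(n\sum_j\omega_j^2\Bigr)^{1/2}\,.
\end{equation}

To bound the last sum we use coding sets, as in Besag (1974). Colour the nodes greedily with $b^3$ colours so that nodes of equal colour have distance at least four with respect to this adjacency. For a colour class $I$, the sets $B_j$ with $j\in I$ are disjoint, and no family meets two of them. Given the variables outside these sets, $Q$ and $Q'$ are therefore products of distributions $q_j$ and $q'_j$ on the $B_j$.

Each $B_j$ has at most $\beta^{-b}$ joint values and meets at most $b(d+1)$ families of either graph. So all values of $q_j$ and $q'_j$ are at least $\mu:=\beta^{b(d+2)}$. Two values of $\ln(q_j/q'_j)$ differ by $\omega_j$, so one of them has modulus at least $\omega_j/2$. At that point $|\sqrt{q_j}-\sqrt{q'_j}|\geq\sqrt\mu\,\omega_j/4$. It follows that $\sum\sqrt{q_jq'_j}\leq1-\mu\omega_j^2/32$, and thus
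\[
\sum_\bx\sqrt{QQ'}\leq\exp\Bigl(-\frac\mu{32}\sum_{j\in I}\omega_j^2\Bigr)\,.
\]
Now (\ref{Var}) with $f=0$ gives $\sum_{j\in I}\omega_j^2\leq16(K(Q)+K(Q'))/\mu$. We sum over the colours and insert the result into (\ref{Osc}).
\end{proof}

\section{Structural risk minimization}
\label{SRM}

The bounds above contain the unknown misfit. The selection rule does not need to know it, nor does it need to know any treewidth.

Set $\alpha:=l^{-2}$, so that $L=\ln(nl^2/\eta)$. Let $\cG$ be any nonempty set of admissible graphs, possibly all of them. Let $S_G$ be the minimum of $R_{emp}$ on $\cP_G$, which is the sum of the empirical entropies of the nodes given their parents. Choose $\hat G\in\cG$ so that
\[
S_G+4\phi_G
\]
is minimal. Apart from the logarithmic weight of the penalty, this is the usual minimum description length score (Friedman and Yakhini, 1996). Let $\hat P$ be the network on $\hat G$ with the add-one tables
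\[
\hat P_j(x_j|\bx_{\br_j}):=\frac{\#(x_j,\bx_{\br_j})+1}{\#(\bx_{\br_j})+m_j}\,,
\]
where $\#$ counts occurrences in the data.

\begin{theorem}\label{Oracle}
For every $P$, with probability at least $1-\eta$, all $G\in\cG$ satisfy
\[
K(\hat P)\leq K_G+c\left(L^3\sqrt{\frac{n\min\{\tau_GK_G,\,n\}}l}+\frac{L^2N_G+L^6n\tau_G}l\right),
\]
where
\[
\tau_G:=\max_{G'\in\cG}\tau(G,G')\leq\min\{1+\mbox{\rm treewidth of }G,\ \lceil\sqrt n\,\rceil\}\,.
\]
\end{theorem}

\begin{proof}
Assume the conclusions of Theorems \ref{Given} and \ref{Pair}. The add-one probabilities are at least $1/(2l)\geq\alpha$. If a tuple of parent values of $j$ occurs $r\geq1$ times, then replacing relative frequencies by add-one probabilities increases its contribution to $lR_{emp}$ by at most $r\ln(1+m_j/r)\leq m_j$. Hence
\begin{equation}\label{AddOne}
R_{emp}(\hat P)\leq S_{\hat G}+N_{\hat G}/l\,.
\end{equation}
Also $S_G\leq R_{emp}(\bar P_G)$ for every $G$.

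Put $y:=K(\hat P)-K_{\hat G}\geq0$. By (\ref{Ref}), (\ref{AddOne}) and Theorem \ref{Given},
\[
y\leq\frac{2n+N_{\hat G}}l+D(\hat P)-D(\bar P_{\hat G})\leq\sqrt{\phi_{\hat G}\,y}+2\phi_{\hat G}\,.
\]
Thus $y\leq4\phi_{\hat G}$, and Theorem \ref{Given} gives $D(\hat P)\leq D(\bar P_{\hat G})+3\phi_{\hat G}$. By (\ref{AddOne}) and the choice of $\hat G$,
\begin{align*}
R(\hat P)&\leq S_{\hat G}+4\phi_{\hat G}+D(\bar P_{\hat G})\\
&\leq R_{emp}(\bar P_G)+4\phi_G+D(\bar P_{\hat G})\\
&=R(\bar P_G)+4\phi_G+D(\bar P_{\hat G})-D(\bar P_G)\,.
\end{align*}
Let $z:=K(\hat P)-K_G$; we may assume $z\geq0$. Since $K_{\hat G}\leq K(\hat P)=K_G+z$, Theorem \ref{Pair} and (\ref{Ref}) imply
\[
z\leq5\phi_G+c\,\psi(\tau_G,2K_G+z)\leq5\phi_G+2c\,\psi(\tau_G,K_G)+cL^3\sqrt{n\tau_Gz/l}\,.
\]
The last term is at most $z/2+c^2L^6n\tau_G/(2l)$. Solving for $z$ proves the theorem.
\end{proof}

As an example, let $\cG$ consist of all graphs of in-degree at most $\Delta$, with $\Delta$ and $m$ fixed. Suppose that a graph of least misfit $K^*$ has bounded treewidth. Up to logarithmic factors, the excess risk is at most $\epsilon$ once
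\[
l\geq\frac{n\,(K^*+\epsilon)}{\epsilon^2}\,.
\]
For constant misfit this is linear in $n$, whereas the earlier guarantee $n^2/\epsilon^2$ is quadratic. For $K^*=0$ it gives $n/\epsilon$, for instance for polytrees with unknown skeleton.

If $\cG$ consists of the rooted spanning trees and all $m_j=m$, the penalty is constant and $\hat G$ is the Chow-Liu tree. Up to logarithmic factors its excess risk is at most $\sqrt{nK^*/l}+nm^2/l$. Since $0\leq K^*\leq n\ln m$, this covers the whole range between the two upper bounds of Bhattacharyya et al.\ (2021), and it has $m^2$ in place of $m^3$ at $K^*=0$.

For the class $\cP$ of Theorem \ref{Degree} no penalty is needed. Let $K^*$ be the least divergence in $\cP$, and let $z$ be the excess risk of a minimizer of $R_{emp}$ on $\cP$. Theorem \ref{Degree} gives $z^2\leq c_{d,\beta}^2(2K^*+z)\,n\ln(n/\eta)/l$, and therefore
\begin{equation}\label{DegreeRate}
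z\leq c_{d,\beta}\sqrt{\frac{2nK^*\ln(n/\eta)}l}+c_{d,\beta}^2\,\frac{n\ln(n/\eta)}l\,.
\end{equation}

These are statements about sample size. The graph $\hat G$ can be found in polynomial time for trees, and for a given order and fixed in-degree. In general, optimizing such scores is NP-hard (Chickering, 1996).

\section{A lower bound for arbitrary selection rules}
\label{Lower}

No rule that returns a single network can avoid the term $\sqrt{nK^*/l}$. We adapt the independent triangles used by Bhattacharyya et al.\ (2021) for trees. Weak correlations make the misfit small, and parities handle larger in-degrees.

\begin{theorem}\label{Low}
Let the variables be binary, $\Delta\geq1$, $n\geq3\Delta$ and $N:=\lfloor n/(3\Delta)\rfloor$. Let $N/(12l)\leq\kappa\leq N/12$. For every rule that maps $l$ observations to some $\hat P\in\cP_\Delta$, there is a distribution $P$ with $K^*:=\min_{Q\in\cP_\Delta}K(Q)\leq\kappa$ for which the expected value of $K(\hat P)-K^*$ is at least
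\[
\frac1{63}\sqrt{\frac{N\kappa}l}\,.
\]
The minimum $K^*$ is attained by a network with treewidth at most $2$, total degree at most $\max\{\Delta,2\}$, and transition probabilities at least $5/12$.
\end{theorem}

\begin{proof}
Put $\rho:=\sqrt{\kappa/(3N)}$ and $\gamma:=1/(6\sqrt l)$, so that $\gamma\leq\rho\leq1/6$. Let the variables take the values $\pm1$. Form $N$ disjoint {\it triples}, each consisting of three groups of variables of sizes $r$, $r$ and $\Delta+1-r$, where $r:=\lfloor(\Delta+1)/2\rfloor$. A {\it link} is the union of two groups of the same triple. Within a triple, let $\chi_1,\chi_2,\chi_3$ be the products of the variables in its three links.

For $\sigma\in\{1,2\}^N$ define $P_\sigma$ as follows. The triples are independent, and any remaining variables are independent fair coins. Relative to the uniform distribution, triple $i$ has density
\[
1+\rho(\chi_1+\chi_2+\chi_3)-\gamma\chi_{\sigma_i}\geq\frac12\,.
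\]
Thus link $\sigma_i$ is {\it weak}, with bias $\rho-\gamma$, and the other two have bias $\rho$. Relative entropy is at most the chi-squared divergence. Comparing each triple with the uniform distribution therefore gives $K^*\leq3N\rho^2=\kappa$.

Consider any graph of in-degree at most $\Delta$. The union of two distinct links has more than $\Delta+1$ elements, so a family contains at most one link. Its marginal is uniform if it contains none. If it contains a link with product $\chi$ and bias $a$, its marginal has density $1+a\chi$. We say that $j$ {\it uses} a link if the link contains $j$ and lies in the family of $j$. The entropy of $X_j$ given its parents is then $\ln2-g(a)$, where
\[
g(a):=\frac{(1+a)\ln(1+a)+(1-a)\ln(1-a)}2\,.
\]
If $j$ uses no link, this entropy is $\ln2$.

In a topological order, a link can be used only by its last node. The last node of a triple is last in two links and uses at most one of them. So every triple has an unused link. Conversely, any two links of a triple can be used together. In each of them, choose a node outside the shared group and give it the rest of the link as parents. Hence the least risk in $\cP_\Delta$ is $n\ln2-2Ng(\rho)$, and it is attained by a network of the stated kind.

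Fix for the output $\hat P$ a graph of in-degree at most $\Delta$, and in each triple take an unused link as a guess of the weak one. Since $g'(a)\geq a$ for $a\geq0$, every wrong guess contributes at least
\[
g(\rho)-g(\rho-\gamma)\geq\gamma\rho/2
\]
to the excess risk, and no triple contributes a negative amount.

We conclude by Assouad's argument. If $\sigma$ and $\sigma'$ differ in one coordinate, the relative entropy between $P_\sigma$ and $P_{\sigma'}$ is at most $4\gamma^2$, again by the chi-squared bound. For $l$ observations it is at most $1/9$, so by Pinsker's inequality the total variation distance is less than $1/3$. For uniformly random $\sigma$, each guess is therefore wrong with probability at least $1/3$. Thus some $\sigma$ has expected excess risk at least $N\gamma\rho/6=\sqrt{N\kappa/l}/(36\sqrt3)$, which implies the claim.
\end{proof}

In this range of $\kappa$ the term $n/l$ is at most a constant multiple of $\sqrt{n\kappa/l}$ for fixed $\Delta$. So, for binary variables, Theorem \ref{Oracle} is optimal up to logarithmic factors when the best graph has bounded treewidth. Taking $\Delta=d$ shows the same for (\ref{DegreeRate}) when $d\geq2$ and $\beta\leq5/12$.

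\section{Conclusions}

We have given reliability bounds for selecting a Bayesian network that hold for every true distribution and shrink with the misfit of the networks compared. Structural risk minimization benefits from a good fit without being told about it. If the best graph has bounded treewidth, the excess risk is $\sqrt{nK^*/l}+n/l$ up to logarithmic factors for fixed in-degree and alphabets, and no rule that returns a single network does essentially better. The same rate holds for hypothetical networks of bounded degree with a constant cut-off.

We have not determined the optimal rate for all graphs. When the treewidth is large and the networks have nodes of high degree or nearly deterministic tables, the parameter $\tau$ in our upper bound can reach $\sqrt n$, while the lower bound corresponds to $\tau=1$. We do not know whether $\tau$ can be removed. We have also not tried to optimize the powers of $L$.

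\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aracena, J. (2008) Maximum number of fixed points in regulatory Boolean networks. {\it Bull. Math. Biol.}, 70.

Barron, A. R. and Cover, T. M. (1991) Minimum complexity density estimation. {\it IEEE Trans. Inform. Theory}, 37.

Besag, J. (1974) Spatial interaction and the statistical analysis of lattice systems. {\it J. R. Statist. Soc.} B, 36.

Bhattacharyya, A., Gayen, S., Price, E. and Vinodchandran, N. V. (2021) Near-optimal learning of tree-structured distributions by Chow-Liu. {\it Proc. STOC}. arXiv:2011.04144.

Bhattacharyya, A., Gayen, S., George John, P., Sen, S. and Vinodchandran, N. V. (2024) Distribution learning meets graph structure sampling. arXiv:2405.07914.

Boucheron, S., Lugosi, G. and Massart, P. (2013) {\it Concentration Inequalities}. Oxford University Press.

Brustle, J., Cai, Y. and Daskalakis, C. (2020) Multi-item mechanisms without item-independence: learnability via robustness. {\it Proc. EC}. arXiv:1911.02146.

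Chickering, D. M. (1996) Learning Bayesian networks is NP-complete. In {\it Learning from Data: AI and Statistics V}. Springer.

Choo, D., Yang, J. Q., Bhattacharyya, A. and Canonne, C. L. (2024) Learning bounded-degree polytrees with known skeleton. {\it Proc. ALT}. arXiv:2310.06333.

Chow, C. K. and Liu, C. N. (1968) Approximating discrete probability distributions with dependence trees. {\it IEEE Trans. Inform. Theory}, 14.

Cover, T. M. and Thomas, J. A. (1991) {\it Elements of Information Theory}. Wiley.

Daskalakis, C. and Pan, Q. (2017) Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. {\it Proc. COLT}. arXiv:1612.03164.

Friedman, N. and Yakhini, Z. (1996) On the sample complexity of learning Bayesian networks. {\it Proc. UAI}. arXiv:1302.3579.

H\"offgen, K.-U. (1993) Learning and robust learning of product distributions. {\it Proc. COLT}.

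Janzing, D. and Herrmann, D. J. L. (2003) Reliable and efficient inference of Bayesian networks from sparse data by statistical learning theory. arXiv:cs/0309015.

Ossiander, M. (1987) A central limit theorem under metric entropy with $L_2$ bracketing. {\it Ann. Probab.}, 15.

Riis, S. (2007) Information flows, graphs and their guessing numbers. {\it Electron. J. Combin.}, 14.

Robertson, N. and Seymour, P. D. (1986) Graph minors II. Algorithmic aspects of tree-width. {\it J. Algorithms}, 7.

Vapnik, V. N. (1998) {\it Statistical Learning Theory}. Wiley.

Zhang, T. (2006) From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. {\it Ann. Statist.}, 34.

\endgroup

\end{document}
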